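# Convergence of the Distributed SG Algorithm With Unequal Sensor Energies: An Exact Cooperative Excitation Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the distributed stochastic gradient (SG) algorithm of Gan and Liu when the sensors accumulate regressor energy at different speeds. The existing theorem requires comparable energies and an information matrix with condition number $O((\log r)^{1/3})$, where $r$ is the largest energy. We allow arbitrary energies. For every prescribed sequence of regressor norms with bounded relative jumps, we prove that a bound on the condition number guarantees strong consistency if and only if an explicit series diverges. The partial sums of this series give matching upper and lower bounds on the convergence rate. As a consequence, the exponent $1/3$ can be raised to $1$ with no comparability assumption, and a weighted form of the criterion covers networks whose condition number grows polynomially. We also find the sharp imbalance beyond which a neighbor can destroy the consistency of a persistently excited sensor. The regressors need not be independent or stationary.

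## I. Introduction

Sensor networks make it possible to identify a parameter that no single sensor can observe completely. The sensors of a network, however, are seldom alike. Some receive strong signals, some receive fading ones, and some are silent for long periods. It is therefore natural to ask how much excitation a network needs when its members collect data at very different speeds.

The theory of distributed estimation has gradually dispensed with statistical assumptions on the regressors. Cattivelli and Sayed in [2] analyzed diffusion least mean squares (LMS) for independent regressors. Xie and Guo in [3] treated consensus LMS under a cooperative information condition that allows dependent signals. Xie, Zhang and Guo in [4] proved convergence of a distributed least squares algorithm under very weak excitation, at the price of exchanging matrices.

The SG algorithm updates only a vector and a scalar, and it needs more excitation than least squares. Consider one sensor with regressor energy $r_k$, whose information matrix has condition number $O((\log r_k)^\alpha)$. Following Chen and Guo [5], Guo in [7] proved consistency for $\alpha\le1/3$. Chen and Guo in [6] gave counterexamples for $\alpha>1$. Yao and Zhang in [8] proved consistency for all $\alpha<1$.

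Gan and Liu in [1] introduced a distributed SG algorithm, which uses at least as many diffusion rounds per sample as the diameter of the graph. Let $r_k^i$ be the energy of sensor $i$, and let $\|R_k\|=\max_i r_k^i\to\infty$. They proved strong consistency, with error $O((\log\|R_k\|)^{-\delta_1})$ for some $\delta_1>0$, under three hypotheses on the regressors:

- **(H1)** $\max_i r_k^i/\min_i r_k^i$ is bounded.
- **(H2)** $r_k^i/r_{k-1}^i$ is bounded for some $i$.
- **(H3)** The pooled information matrix has condition number $O((\log\|R_k\|)^{1/3})$.

Hypothesis (H1) forces all sensors to adapt on one time scale. Without it, a fast sensor can turn the estimation error between two informative measurements of a slow sensor. This effect has no counterpart in [5]–[8], and we determine its cost exactly. Our contributions are the following.

(*i*) We give an explicit series whose divergence implies strong consistency of the unmodified algorithm of [1], without (H1) or (H2). When the relative jumps of the energy are bounded, the criterion is also necessary, for **each** prescribed sequence of regressor norms (Corollary 3.1).

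(*ii*) We deduce that (H1) can be deleted and (H3) weakened to $O(\log\|R_k\|)$ at the same time. More generally, let a group of sensors have energy $s_k$ and condition number $O((\log s_k)^\alpha)$, and let $\log\|R_k\|=O((\log s_k)^{1+\beta})$, where $\alpha,\beta\ge0$. Consistency is then guaranteed exactly when $\alpha+\beta\le1$. If (H1) and (H2) do hold, the diffusion rounds can be omitted.

(*iii*) We determine the worst-case rate, up to constants in the exponent. Under the hypotheses of [1], the error is $O(\exp\{-\eta(\log\|R_k\|)^{2/3}\})$ for some $\eta>0$, and the power $2/3$ is optimal.

Section II states the algorithm and the criterion. Section III treats convergence and Section IV its rate. Section V gives two examples, and Section VI concludes. The longer proofs are in the appendices.

## II. Problem Formulation

### A. Some Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. The letters $c$ and $K$ denote positive constants that may change from line to line. They may depend on the sample path and the fixed data of the problem, but not on time indices. We write $u_k\asymp v_k$ if $cv_k\le u_k\le Kv_k$ for large $k$.

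The $n$ sensors are the nodes of a connected undirected graph. Its weight matrix $\mathcal A=(a_{ij})$ is symmetric and stochastic, and $a_{ij}>0$ exactly when $i=j$ or $i$ and $j$ are adjacent. Thus the entry $a_{ij}^{(Q)}$ of $\mathcal A^Q$ is positive exactly when $i$ and $j$ are within distance $Q$. Put $\mathscr L=(I_n-\mathcal A)\otimes I_m$.

For $z=\mathrm{col}\{z^1,\dots,z^n\}\in\mathbb R^{mn}$, let $\bar z=n^{-1}\sum_i z^i$ and $z^\perp=z-\mathbf 1_n\otimes\bar z$. By the standard properties of the Laplacian of a connected graph,

$$
\|\mathscr L\|\le2,\qquad \sum_i(\mathscr Lz)^i=0,\qquad \|z^\perp\|\le K\|\mathscr Lz\|. \tag{1}
$$

We use two known facts. The first follows by comparing sums with integrals.

**Lemma 2.1.** If $1\le r_0\le r_1\le\cdots$, then for $j\le k$,

$$
1-\frac{r_j}{r_k}\le\sum_{l=j+1}^k\frac{r_l-r_{l-1}}{r_l}\le\log\frac{r_k}{r_j}.
$$

Moreover, $\sum_l(r_l-r_{l-1})/r_l^a<\infty$ for every $a>1$.

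**Lemma 2.2** (Robbins and Siegmund [10])**.** Let $Z_k,v_k\ge0$ be adapted to $\{\mathscr F_k\}$, with $E(Z_{k+1}\mid\mathscr F_k)\le Z_k+v_k$. Then $Z_k$ has a finite limit almost surely (a.s.) on the event $\{\sum_kv_k<\infty\}$.

### B. Distributed SG Algorithm

Sensor $i$ observes

$$
y_{k+1}^i=\theta^T\varphi_k^i+\varepsilon_{k+1}^i,\qquad k\ge1,
$$

where $\theta\in\mathbb R^m$ is unknown. Define

$$
r_k^i=1+\sum_{j=1}^k\|\varphi_j^i\|^2,\qquad b_k^i=\frac{\|\varphi_k^i\|^2}{r_k^i},\qquad b_k=\sum_i b_k^i,\qquad \underline r_k=\min_i r_k^i,
$$

and $R_k=\mathrm{diag}\{r_k^1,\dots,r_k^n\}$. Throughout, the step sizes $\mu,\nu>0$ satisfy $\mu(1+4\nu)<1$, as in [1].

**Algorithm 1** ([1])**.** Fix an integer $Q\ge0$ and initial estimates $\hat\theta_1^i$. At time $k$, each sensor $i$ does the following.

*Step 1.* Set $x_k^i(0)=b_k^i$.

*Step 2.* For $0\le q<Q$, set $x_k^i(q+1)=\sum_ja_{ij}x_k^j(q)$.

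*Step 3.* Form $\varsigma_k^i=x_k^i(Q)\sum_ja_{ij}(\hat\theta_k^i-\hat\theta_k^j)$ and set

$$
\hat\theta_{k+1}^i=\hat\theta_k^i+\mu\frac{\varphi_k^i}{r_k^i}\big(y_{k+1}^i-(\varphi_k^i)^T\hat\theta_k^i\big)-\mu\nu\sum_ja_{ij}(\varsigma_k^i-\varsigma_k^j).
$$

The error $\widetilde\Theta_k=\mathrm{col}_i\{\theta-\hat\theta_k^i\}$ obeys

$$
\widetilde\Theta_{k+1}=(I-\mu G_k)\widetilde\Theta_k+\xi_{k+1}, \tag{2}
$$

where $\xi_{k+1}=-\mu\,\mathrm{col}_i\{\varphi_k^i\varepsilon_{k+1}^i/r_k^i\}$ and $G_k$ is the symmetric matrix determined by

$$
z^TG_kz=\sum_i\frac{((\varphi_k^i)^Tz^i)^2}{r_k^i}+\nu\sum_i b_k^i\sum_ja_{ji}^{(Q)}\|(\mathscr Lz)^j\|^2. \tag{3}
$$

To measure excitation, choose numbers $w_k^i\ge0$ and put

$$
P_k=\sum_{i=1}^n\sum_{j=1}^kw_j^i\varphi_j^i(\varphi_j^i)^T,\qquad s_k=1+\mathrm{tr}\,P_k.
$$

We call the weights *admissible* if $s_k\to\infty$ and, for some constant $K_0$,

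$$
w_k^ir_k^i\le K_0s_k\qquad\text{for all }i,k. \tag{4}
$$

The weights enter only the analysis and need not be adapted. For example, take $w_k^i=1$ for $i$ in a group of sensors with unbounded total energy, and $w_k^i=0$ otherwise. These weights are admissible with $K_0=1$.

A *growth function* is a nondecreasing $g:[1,\infty)\to[1,\infty)$ such that $g(x)/\sqrt x$ is nonincreasing. An example is $g_\alpha(x)=(1+2\alpha+\log x)^\alpha$ for $\alpha\ge0$. From now on, admissible weights and a growth function are fixed.

**Assumption 2.1.** At least one of the following holds.

(a) For each sensor, at most one sensor lies at distance greater than $Q$ from it.

(b) Hypothesis (H1) holds and $s_k/s_{k-1}$ is bounded.

Case (a) holds whenever $Q$ is at least the diameter, and it places no restriction on the energies. Case (b) allows every $Q\ge0$.

**Assumption 2.2** (Weighted Cooperative Excitation)**.** There is $N>0$ such that, for all large $k$,

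$$
\lambda_{\min}(P_k)\ge\frac{s_k}{Ng(s_k)}.
$$

Equivalently, the condition number of $P_k$ is $O(g(s_k))$.

**Assumption 2.3.** The regressors and noises are adapted to a filtration $\{\mathscr F_k\}$, and

$$
E(\varepsilon_{k+1}^i\mid\mathscr F_k)=0,\qquad E((\varepsilon_{k+1}^i)^2\mid\mathscr F_k)\le c_0(r_k^i)^{\epsilon_0},
$$

where $c_0>0$ and $\epsilon_0\in[0,1)$ may depend on the sample path.

**Remark 2.1.** The hypotheses of [1] imply all three assumptions with $w_k^i\equiv1$ and $g=g_{1/3}$. Indeed, $\|R_k\|\le s_k\le n\|R_k\|$, so (H1) and (H2) give Assumption 2.1(b). Under (H1), Assumption 2.3 is equivalent to the noise condition of [1]. Finally, (H3) is stated in [1] for $P_k+(n/m)I$, and this shift is immaterial because $s_k/g(s_k)\to\infty$.

We now define the series. Divide time into *epochs* in which $s_k$ doubles. Let $t_0=0$ and $\rho_0=s_0=1$, and for $p\ge1$ set

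$$
t_p=\min\{k:s_k\ge2\rho_{p-1}\},\qquad \rho_p=s_{t_p},\qquad I_p=\{t_{p-1}+1,\dots,t_p\},
$$

$$
\Delta_p=\sum_{k\in I_p}b_k,\qquad \psi_p=\frac{\rho_p}{g(\rho_p)}.
$$

Here $\psi_p$ is the information required by the end of epoch $p$. The number $\Delta_p$ measures how much the whole network adapts during that epoch, including the sensors of weight zero. For $C\ge1$, put

$$
M_p(C)=\max\{\rho_q\Delta_q:\ 1\le q\le p,\ C\rho_q\ge\psi_p\},\qquad
\Lambda_C(k)=\sum_{p\ge1:\ t_p<k}\frac{\psi_p}{M_p(C)}.
$$

The index $q=p$ is always allowed in the maximum. Our criterion is

$$
\boxed{\ \sum_{p=1}^\infty\frac{\psi_p}{M_p(C)}=\infty\quad\text{for every }C\ge1.\ } \tag{5}
$$

It involves only $g$, the weights and the norms $\|\varphi_k^i\|$.

By (4), $\rho_p/2\le\rho_p-\rho_{p-1}\le K_0\rho_p\Delta_p$. Together with the definitions, this gives

$$
\rho_{p+1}\ge2\rho_p,\qquad \psi_{p+1}\ge\sqrt2\,\psi_p,\qquad \Delta_p\ge\frac1{2K_0},\qquad \frac{\psi_p}{M_p(C)}\le\frac{2K_0}{g(\rho_p)}. \tag{6}
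$$

Since $1/g(\rho_p)=\psi_p/\rho_p$, it follows that for $p_0\ge0$ and $H>0$,

$$
\sum_{p>p_0:\ \psi_p\le H\rho_{p_0}}\frac{\psi_p}{M_p(C)}\le2K_0H. \tag{7}
$$

When $s_k/s_{k-1}$ is bounded, we put $\Gamma=2\sup_ks_k/s_{k-1}$, so that $\rho_p\le\Gamma\rho_{p-1}$.

## III. Convergence of the Distributed SG Algorithm

Define the transition matrix by $\Psi(j,j)=I$ and $\Psi(k+1,j)=(I-\mu G_k)\Psi(k,j)$. We first reduce consistency to the decay of $\Psi$, and then bound $\Psi$ from both sides.

**Lemma 3.1.** We have $0\le\mu G_k\le\mu(1+4\nu)\min\{1,b_k\}I$. Under Assumption 2.1(a), we also have

$$
z^TG_kz\ge c\,b_k\|\mathscr Lz\|^2\qquad\text{for all }z, \tag{8}
$$

where $c$ depends only on $\mathcal A$, $Q$ and $\nu$.

**Proof.** By (1) and (3), $0\le z^TG_kz\le(1+4\nu)\max_ib_k^i\,\|z\|^2$, which gives the first assertion. Under Assumption 2.1(a), for each $i$ at most one of the numbers $a_{ji}^{(Q)}$ vanishes. By (1), the corresponding block of $\mathscr Lz$ is minus the sum of the others. Hence $\sum_ja_{ji}^{(Q)}\|(\mathscr Lz)^j\|^2\ge c\|\mathscr Lz\|^2$, and (8) follows from (3). ∎

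In particular, $\Psi(k,j)$ is invertible and has norm at most one.

The noise analysis in [1] uses (H1). We avoid it by restarting the noise sum whenever the transition matrix has contracted by one half. Let $\tau_0=1$ and

$$
\tau_{h+1}=\inf\{k>\tau_h:\|\Psi(k,\tau_h)\|\le1/2\}.
$$

For $\tau_h<k\le\tau_{h+1}$, equation (2) gives

$$
\widetilde\Theta_k=\Psi(k,\tau_h)\widetilde\Theta_{\tau_h}+\zeta_k,\qquad \zeta_k=\sum_{j=\tau_h}^{k-1}\Psi(k,j+1)\xi_{j+1}. \tag{9}
$$

**Lemma 3.2.** Under Assumption 2.3, the following holds a.s. on the event that all $\tau_h$ are finite. We have $\zeta_k\to0$, and there are $K,\sigma>0$ such that $\|\zeta_k\|\le K\underline r_{\tau_h}^{-\sigma}$ whenever $\tau_h<k\le\tau_{h+1}$.

See Appendix A for the proof.

**Theorem 3.1.** Let Assumption 2.3 hold. For almost every realization of the data, $\widetilde\Theta_k\to0$ for every initial value if and only if $\Psi(k,1)\to0$.

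**Proof.** Two solutions of (2) differ by $\Psi(k,1)$ times their initial difference, which proves necessity. Conversely, suppose $\Psi(k,1)\to0$. Then $\Psi(k,j)=\Psi(k,1)\Psi(j,1)^{-1}\to0$ for each $j$, so all $\tau_h$ are finite. By (9) and Lemma 3.2,

$$
\|\widetilde\Theta_{\tau_{h+1}}\|\le\tfrac12\|\widetilde\Theta_{\tau_h}\|+o(1).
$$

Thus $\widetilde\Theta_{\tau_h}\to0$, and a second use of (9) gives $\widetilde\Theta_k\to0$. ∎

The next lemma is the key step. Fix $p_0\ge0$, and let $z_{k+1}=(I-\mu G_k)z_k$, $k>t_{p_0}$, be a nonzero solution. For $q>p_0$, set

$$
U_k=\frac{z_k}{\|z_k\|},\qquad f_k=\mu U_k^TG_kU_k,\qquad F_q=\sum_{k\in I_q}f_k,\qquad \delta_q=\min\{1,\sqrt{\Delta_qF_q}\}.
$$

Since $(I-\mu G_k)^2\le I-\mu G_k$, we have

$$
\|z_{k+1}\|^2\le e^{-f_k}\|z_k\|^2. \tag{10}
$$

**Lemma 3.3.** Under Assumption 2.1, for every $p>p_0$,

$$
\lambda_{\min}(P_{t_p})\le K\Big(\rho_{p_0}+\sum_{q=p_0+1}^p\rho_q\delta_q^2\Big), \tag{11}
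$$

where $K$ does not depend on $p_0$, $p$ or the solution.

**Proof.** Denote the bracket in (11) by $\mathcal B$, and let $W=U_{t_p+1}$. By (6),

$$
\min\{1,F_q\}\le K\delta_q^2. \tag{12}
$$

*Step 1: Motion of the direction.* Nonzero vectors satisfy $\big\|u/\|u\|-v/\|v\|\big\|\le2\|u-v\|/\|u\|$. Hence, by Lemma 3.1,

$$
\|U_{k+1}-U_k\|\le2\|\mu G_kU_k\|\le2\sqrt{b_kf_k}.
$$

For $k\in I_q$, the Cauchy–Schwarz inequality and $\|U_k\|=1$ give $\|U_k-U_{t_q+1}\|\le2\delta_q$. Therefore

$$
\|U_k-W\|\le2\sum_{l=q}^p\delta_l,\qquad k\in I_q,\quad p_0<q\le p. \tag{13}
$$

The geometric growth of $\rho_q$ gives $\sum_{l\ge q}\rho_l^{-1/2}\le4\rho_q^{-1/2}$ and $\sum_{q\le l}\rho_q^{1/2}\le4\rho_l^{1/2}$. Applying Cauchy–Schwarz again, we obtain the discrete Hardy inequality

$$
\sum_{q=p_0+1}^p\rho_q\Big(\sum_{l=q}^p\delta_l\Big)^2\le4\sum_{q=p_0+1}^p\rho_q^{1/2}\sum_{l=q}^p\rho_l^{1/2}\delta_l^2\le16\mathcal B. \tag{14}
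$$

*Step 2: Information along $W$.* The weighted energy of epoch $q$ is at most $\rho_q$. Using also (3), (4) and (12), we get

$$
\sum_{k\in I_q}\sum_iw_k^i((\varphi_k^i)^TU_k^i)^2\le\rho_q\min\{1,K_0F_q/\mu\}\le K\rho_q\delta_q^2.
$$

Write $W=U_k+(W-U_k)$ for $k>t_{p_0}$, and apply (13) and (14). The times $k\le t_{p_0}$ contribute at most $\rho_{p_0}$. Thus

$$
\sum_{k\le t_p}\sum_iw_k^i((\varphi_k^i)^TW^i)^2\le K\mathcal B. \tag{15}
$$

*Step 3: Disagreement.* We claim that

$$
\rho_p\|W^\perp\|^2\le K\mathcal B. \tag{16}
$$

In case (a), (8) gives $\sum_{k\in I_p}b_k\|\mathscr LU_k\|^2\le KF_p$. Since $\Delta_p\ge1/(2K_0)$ and $\|\mathscr L\|\le2$, some $k\in I_p$ satisfies $\|\mathscr LU_k\|^2\le K\min\{1,F_p\}$. By (12) and (13), $\|\mathscr LW\|\le K\delta_p$. Now (16) follows from (1).

In case (b), let $\gamma$ bound the ratio in (H1), and fix an integer $B\ge2nK_0\log(2\gamma^2)$. If $p-p_0<B$, then $\rho_p\le\Gamma^B\rho_{p_0}$ and (16) is immediate. Otherwise, let $J=I_{p-B+1}\cup\dots\cup I_p$. By (6), some sensor has $\sum_{k\in J}b_k^i\ge\log(2\gamma^2)$. By Lemma 2.1, its energy grows by a factor of at least $2\gamma^2$ over $J$. By (H1), every energy then at least doubles over $J$, so $\sum_{k\in J}b_k^i\ge1/2$ for every $i$.

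Since $a_{ii}^{(Q)}>0$, (3) and (12) now provide, for each $i$, a time $k\in J$ with

$$
\|(\mathscr LU_k)^i\|^2\le K\min\Big\{1,\sum_{q=p-B+1}^pF_q\Big\}\le K\sum_{q=p-B+1}^p\delta_q^2.
$$

By (13), the last bound also holds for $\|(\mathscr LW)^i\|^2$. Since $\rho_p\le\Gamma^B\rho_q$ for these $q$, (16) follows from (1).

*Step 4: Conclusion.* We have $n\|\bar W\|^2+\|W^\perp\|^2=1$ and $\mathrm{tr}\,P_{t_p}\le\rho_p$. Hence

$$
\begin{aligned}
\lambda_{\min}(P_{t_p})&\le n\bar W^TP_{t_p}\bar W+\rho_p\|W^\perp\|^2\\
&\le2n\sum_{k\le t_p}\sum_iw_k^i((\varphi_k^i)^TW^i)^2+(2n+1)\rho_p\|W^\perp\|^2.
\end{aligned}
$$

Substituting (15) and (16) proves (11). ∎

**Remark 3.1.** Comparing a moving solution with a frozen vector is a classical device [7]. Yao and Zhang [8] combine it with weights that undo the normalization by $r_k$, as we do in Step 2. The splitting into consensus and disagreement follows [1], [3]. Lemma 3.3 differs in keeping every past epoch, each with its own length $\Delta_q$ and with a contribution capped at $\rho_q$. These two features make the resulting criterion exact.

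**Theorem 3.2.** On every sample path satisfying Assumptions 2.1 and 2.2, there are $C\ge1$ and $c,K>0$ such that

$$
\|\Psi(k,j)\|\le K\exp\{-c[\Lambda_C(k)-\Lambda_C(j)]\},\qquad 1\le j\le k. \tag{17}
$$

Consequently, if Assumptions 2.1–2.3 and (5) hold a.s., then $\hat\theta_k^i\to\theta$ a.s. for every sensor and every initial value.

Appendix B proves (17), and the last assertion then follows from Theorem 3.1. The next theorem, proved in Appendix C, gives the reverse inequality.

**Theorem 3.3.** Let $m\ge2$ and let Assumption 2.1(a) hold. Prescribe deterministic norms $\|\varphi_k^i\|$ and admissible weights such that $s_k/s_{k-1}$ is bounded. For every growth function $g$ and every $C\ge1$, there are deterministic regressors with these norms that satisfy Assumption 2.2, and a unit vector $z_1$, such that

$$
\|\Psi(k,1)z_1\|\ge c\exp\{-K\Lambda_C(k)\},\qquad k\ge1. \tag{18}
$$

Together, the three theorems give our main result.

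**Corollary 3.1.** Fix the network, norms, weights and growth function as in Theorem 3.3. The following are equivalent.

1. Algorithm 1 is strongly consistent for all regressors with these norms that satisfy Assumption 2.2, all noises that satisfy Assumption 2.3, and all initial values.
2. Criterion (5) holds.

**Proof.** Theorem 3.2 shows that 2 implies 1. If (5) fails, then $\Lambda_C$ is bounded for some $C$. The regressors of Theorem 3.3 then have $\Psi(k,1)\not\to0$, and Theorem 3.1 shows that 1 fails. ∎

The criterion can be checked from growth rates alone.

**Corollary 3.2.** Let $s_k/s_{k-1}$ be bounded, and suppose that

$$
\log\|R_k\|=O(\ell(s_k)\log s_k) \tag{19}
$$

for a nondecreasing function $\ell\ge1$. Then, for every $C\ge1$,

$$
\Lambda_C(k)\ge c\int_1^{s_k}\frac{dx}{x\,g(x)\ell(x)}-K. \tag{20}
$$

Hence, under Assumptions 2.1–2.3, Algorithm 1 is strongly consistent if

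$$
\int_1^\infty\frac{dx}{x\,g(x)\ell(x)}=\infty. \tag{21}
$$

**Proof.** Put $T_p=M_p(C)/\rho_p$, so that $T_p\le\sum_{q\le p}2^{q-p}\Delta_q$. By Lemma 2.1, (19) and $\rho_p\le\Gamma^p$, every integer $J\ge1$ satisfies

$$
\sum_{p\le2J}T_p\le2\sum_{q\le2J}\Delta_q\le2n\log\|R_{t_{2J}}\|\le KJ\,\ell(\Gamma^{2J}).
$$

By Cauchy–Schwarz and monotonicity,

$$
\sum_{p=J+1}^{2J}\frac1{g(\rho_p)T_p}\ge\frac{cJ}{g(\Gamma^{2J})\ell(\Gamma^{2J})}\ge c\int_{2J}^{4J}\frac{dy}{g(\Gamma^y)\ell(\Gamma^y)}.
$$

Let $k\in I_{p_0+1}$ with $p_0\ge2$, and sum over $J=1,2,4,\dots$ with $2J\le p_0$. The intervals $[2J,4J]$ cover $[2,p_0+1]$, and $s_k\le\Gamma^{p_0+1}$. The substitution $x=\Gamma^y$ gives (20). ∎

**Remark 3.2.** Take $w_k^i\equiv1$, with $s_k/s_{k-1}$ bounded. Then (19) holds with $\ell\equiv1$, however unequal the energies are. So $\int_1^\infty dx/(xg(x))=\infty$ suffices, which includes a pooled condition number of order $\log\|R_k\|$. If this integral converges, then (5) fails for every sequence of norms, by the last inequality in (6).

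**Remark 3.3.** Case (b) shows that the diffusion step is unnecessary under the hypotheses of [1]. For unrestricted energies, case (a) cannot be weakened. Suppose that two sensors lie at distance greater than $Q$ from sensor $i$, and that only sensor $i$ has nonzero regressors. Consider the equations $z^i=0$ and $(\mathscr Lz)^j=0$ for all $j$ within distance $Q$ of $i$. They impose at most $m(n-1)$ conditions, so they have a nonzero solution. By (3), this solution lies in the kernel of every $G_k$, whatever the excitation of sensor $i$.

## IV. Convergence Rate of the Distributed SG Algorithm

Without noise, (17) already gives a rate. With noise, a sensor of very small energy can inject a large disturbance at a late time, so we impose a weak lower bound on the energies.

**Theorem 4.1.** Suppose that Assumptions 2.1–2.3 and (5) hold, and that $\log s_k=O(\log\underline r_k)$. With $C$ as in Theorem 3.2, there is a.s. an $\eta>0$ such that

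$$
\|\widetilde\Theta_k\|=O\big(e^{-\eta\Lambda_C(k)}\big).
$$

**Proof.** Write $\Lambda=\Lambda_C$. By (17) and (5), all $\tau_h$ are finite. We have $\|\Psi(\tau_{h+1}-1,\tau_h)\|>1/2$, and $\Lambda(k+1)-\Lambda(k)\le2K_0$ by (6). Hence (17) gives a constant $L>0$ such that

$$
\Lambda(\tau_{h+1})-\Lambda(\tau_h)\le L\qquad\text{for all }h.
$$

Also, $\Lambda(j)\le2K_0\log_2s_j\le K(1+\log\underline r_j)$. We can therefore choose $\eta>0$ so small that $e^{\eta L}<2$ and $\underline r_j^{-\sigma}\le Ke^{-\eta\Lambda(j)}$ for all $j$, with $\sigma$ as in Lemma 3.2. Iterating (9), we obtain for $\tau_h\le k<\tau_{h+1}$,

$$
\|\widetilde\Theta_k\|\le K\sum_{l=0}^h2^{l-h}e^{-\eta\Lambda(\tau_l)}
\le Ke^{-\eta\Lambda(k)}\sum_{l=0}^h2^{l-h}e^{\eta L(h-l+1)}.
$$

The last sum is bounded uniformly in $h$. ∎

By Theorem 3.3 with zero noise, this rate is optimal up to the constants $\eta$ and $C$.

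**Corollary 4.1.** Let Assumptions 2.1–2.3 hold with $g=g_\alpha$ and $0\le\alpha\le1$. Suppose that $s_k/s_{k-1}$ is bounded and that $\log r_k^i\asymp\log s_k$ for every $i$. Then, a.s., for some $\eta>0$,

$$
\|\widetilde\Theta_k\|=
\begin{cases}
O\big(\exp\{-\eta(\log\|R_k\|)^{1-\alpha}\}\big),&\alpha<1,\\[2pt]
O\big((\log\|R_k\|)^{-\eta}\big),&\alpha=1.
\end{cases}
$$

In the setting of Theorem 3.3, neither bound can be improved except for the value of $\eta$.

**Proof.** The upper bounds follow from Theorem 4.1 and (20) with $\ell\equiv1$. By (6),

$$
\Lambda_C(k)\le2K_0\sum_{1\le p\le\log_2s_k}\frac1{g_\alpha(2^p)}.
$$

This is $O((\log s_k)^{1-\alpha})$ for $\alpha<1$ and $O(\log\log s_k)$ for $\alpha=1$. The lower bounds now follow from (18). ∎

**Remark 4.1.** By Remark 2.1, the case $\alpha=1/3$ covers every network treated in [1]. The error therefore decays faster than every power of $\log\|R_k\|$ under the original hypotheses.

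## V. Two Examples

In both examples, Assumptions 2.1(a) and 2.3 hold. The first shows that the pooled condition number may be far larger than logarithmic.

**Example 5.1** (Different power laws)**.** Suppose that $r_k^i\asymp k^{\beta_i}$ with arbitrary $\beta_i>0$. Suppose also that, for some $\alpha\in[0,1]$ and all large $k$,

$$
\lambda_{\min}\Big(\sum_{i=1}^n\frac1{r_k^i}\sum_{j=1}^k\varphi_j^i(\varphi_j^i)^T\Big)\ge\frac c{(\log k)^\alpha}. \tag{22}
$$

Here each sensor is normalized by its own energy. Let $\beta_*=\min_i\beta_i$ and $w_k^i=k^{\beta_*-\beta_i}$. Summation by parts gives $s_k=O(k^{\beta_*})$, and a sensor with $\beta_i=\beta_*$ gives $s_k\ge ck^{\beta_*}$. Thus the weights are admissible and $s_k/s_{k-1}$ is bounded.

Since the weights are nonincreasing in $k$, the matrix $P_k$ dominates $ck^{\beta_*}$ times the matrix in (22). Hence Assumption 2.2 holds with $g=g_\alpha$, and Corollary 4.1 applies.

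For instance, let $n=m=2$, $\varphi_k^1=(1,0)^T$ and $\varphi_k^2=(0,k^{-1/4})^T$. The pooled condition number is of order $\sqrt k$, so both (H1) and (H3) fail. Nevertheless, (22) holds with $\alpha=0$, and the error is $O(k^{-\eta})$.

**Example 5.2** (A harmful neighbor)**.** Let $n,m\ge2$, and let $L_1,L_2,\dots$ be positive integers. At each time, one sensor has a regressor of norm one and all other regressors vanish. In stage $p$, sensor 2 is active until its energy has been multiplied by $2^{L_p}$. Sensor 1 is then active until its energy has doubled.

Give weight one to sensor 1 and weight zero to the others. The stages are the epochs, $\rho_p=2^p$, and $\Delta_p\asymp L_p$ by Lemma 2.1.

Given a nondecreasing $\ell\ge1$, take $L_p=\lceil\ell(2^{p-1})\rceil$. Then (19) holds, and

$$
\frac{\psi_p}{M_p(C)}\le\frac K{g(2^p)\ell(2^{p-1})}.
$$

If the integral in (21) converges, so does this series. Theorem 3.3 then supplies directions for which Assumption 2.2 holds and the algorithm fails. Thus (21) is sharp for every pair $(g,\ell)$. For $g=g_\alpha$ and $\ell(x)=(1+\log x)^\beta$, it reads $\alpha+\beta\le1$.

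When $g\equiv1$, sensor 1 is persistently excited and would identify $\theta$ by itself. In the network, consistency is guaranteed if

$$
\log\|R_k\|=O\big((\log r_k^1)^2\big),
$$

and the exponent $2$ cannot be increased.

Finally, (5) detects timing as well as growth. Keep $g\equiv1$ and compare two schedules. In the first, $L_p=p^2$. In the second, $L_p=p^3$ when $p$ is a power of two, and $L_p=1$ otherwise. Both have $\log r_k^2\asymp(\log r_k^1)^3$, and the first violates (5). For the second, only indices $q\ge p-\log_2C$ enter $M_p(C)$. Infinitely many terms of the series are therefore bounded below by a positive constant, and (5) holds.

## VI. Concluding Remarks

We have determined which bounds on the condition number guarantee consistency of the distributed SG algorithm when the sensor energies are unequal. The answer is the divergence of one series, whose partial sums also govern the worst-case rate. Our necessity result assumes bounded relative jumps and enough diffusion rounds. The exact criterion with fewer rounds and unequal energies remains open, as do the best constant in the rate and the extension to correlated noise.

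## Appendix A: Proof of Lemma 3.2

The $\tau_h$ are stopping times. Put $\zeta_k'=0$ if $k$ is one of them, and $\zeta_k'=\zeta_k$ otherwise. Then $\zeta_k'$ is adapted, and

$$
\zeta_{k+1}=(I-\mu G_k)\zeta_k'+\xi_{k+1}.
$$

Fix a rational $\sigma\ge0$, and let $\pi_k=\underline r_{\tau_h}^{2\sigma}$ for $\tau_h\le k<\tau_{h+1}$. Define

$$
Z_k=\pi_k\|\zeta_k'\|^2+\sum_{h\ge1:\ \tau_h\le k}\pi_{\tau_h-1}\|\zeta_{\tau_h}\|^2.
$$

Whether or not $k+1$ is a restart time, $Z_{k+1}-Z_k=\pi_k(\|\zeta_{k+1}\|^2-\|\zeta_k'\|^2)$. The matrix $I-\mu G_k$ is an $\mathscr F_k$-measurable contraction, and $E(\xi_{k+1}\mid\mathscr F_k)=0$. Since $\pi_k\le(r_k^i)^{2\sigma}$ for every $i$, we obtain

$$
E(Z_{k+1}\mid\mathscr F_k)\le Z_k+\pi_kE(\|\xi_{k+1}\|^2\mid\mathscr F_k),
$$

$$
\pi_kE(\|\xi_{k+1}\|^2\mid\mathscr F_k)\le c_0\sum_i\frac{\|\varphi_k^i\|^2}{(r_k^i)^{2-\epsilon_0-2\sigma}}.
$$

By Lemmas 2.1 and 2.2, $Z_k$ converges a.s. on $\{2\sigma<1-\epsilon_0\}$.

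First take $\sigma=0$. The sum in $Z_k$ is nondecreasing and bounded, so it converges, and $\zeta_{\tau_h}\to0$. It follows that $\|\zeta_k'\|^2$ also converges. It vanishes at every $\tau_h$, so its limit is zero. Hence $\zeta_k\to0$.

Next take a rational $\sigma\in(0,(1-\epsilon_0)/2)$. For $\tau_h<k\le\tau_{h+1}$, we have $\underline r_{\tau_h}^{2\sigma}\|\zeta_k\|^2\le Z_k$. Since $Z_k$ is bounded, the second assertion follows. ∎

## Appendix B: Proof of Theorem 3.2

Choose $p_*$ so that Assumption 2.2 holds at $t_p$ for all $p>p_*$. Fix $p_1>p_0\ge p_*$ and a solution as in Lemma 3.3. Put

$$
Y_{p_0}=0,\qquad Y_p=\sum_{q=p_0+1}^p\rho_q\delta_q^2.
$$

By Lemma 3.3 and $\delta_q\le1$, there is $K_1\ge1$, independent of $p_0$, $p_1$ and the solution, such that

$$
\psi_p\le K_1(\rho_{p_0}+Y_p),\qquad Y_p\le2\rho_p,\qquad p>p_0. \tag{23}
$$

Set $C=6K_1$.

**Step 1: A lower bound for the dissipation.** For $p_0<q\le p_1$, define $\Upsilon(y)=1/(\rho_q\Delta_q)$ on $(Y_{q-1},Y_q]$. Then

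$$
\int_0^{Y_{p_1}}\Upsilon(y)\,dy=\sum_{q=p_0+1}^{p_1}\frac{\delta_q^2}{\Delta_q}\le\sum_{q=p_0+1}^{p_1}F_q.
$$

Consider the indices $p\in(p_0,p_1]$ with $\psi_p>2K_1\rho_{p_0}$, and put $y_p=\psi_p/(2K_1)$. By (23), $y_p\le Y_p$. By (6), the intervals $(y_p/\sqrt2,y_p]$ are disjoint.

Let $y\in(y_p/\sqrt2,y_p]$, and let $q$ satisfy $Y_{q-1}<y\le Y_q$. Then $q\le p$, and

$$
2\rho_q\ge Y_q\ge y>\frac{\psi_p}{2\sqrt2K_1}.
$$

Hence $C\rho_q\ge\psi_p$, and so $\Upsilon(y)\ge1/M_p(C)$. Integrate over these intervals, and use (7) with $H=2K_1$ for the remaining indices. This gives

$$
\sum_{q=p_0+1}^{p_1}F_q\ge\frac{1-2^{-1/2}}{2K_1}\Big(\sum_{p=p_0+1}^{p_1}\frac{\psi_p}{M_p(C)}-4K_0K_1\Big).
$$

Since the solution was arbitrary, (10) yields

$$
\|\Psi(t_{p_1}+1,t_{p_0}+1)\|\le K\exp\Big\{-c\sum_{p=p_0+1}^{p_1}\frac{\psi_p}{M_p(C)}\Big\}. \tag{24}
$$

**Step 2: Arbitrary times.** Given $j\le k$, let $p_0$ be the least index with $p_0\ge p_*$ and $t_{p_0}\ge j$. Let $p_1$ be the greatest index with $t_{p_1}<k$. The sum in (24) omits at most $p_*+1$ terms of $\Lambda_C(k)-\Lambda_C(j)$, and each of them is at most $2K_0$.

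If $p_1>p_0$, then $\|\Psi(k,j)\|$ is at most the left side of (24), because all factors are contractions. If $p_1\le p_0$, the sum is empty and we use $\|\Psi(k,j)\|\le1$. In both cases (17) follows. ∎

## Appendix C: Proof of Theorem 3.3

We keep all regressors orthogonal to a slowly turning vector. Slow rotation is a known cause of slow decay in degenerate gradient flows; see [9]. Here the rotation must be fitted to arbitrary prescribed norms, and we place it in the epochs where it costs least.

**Step 1: Construction.** Split the epochs into consecutive groups of $m-1$. In group $l$, let $q_l$ be an epoch with the largest $\Delta_q$. For each $p$, let $q(p)$ attain the maximum in $M_p(C)$, and let $l(p)$ be its group. Since $C\rho_{q(p)}\ge\psi_p\to\infty$, we have $l(p)\to\infty$.

For a constant $\omega\in(0,\pi/6]$ to be chosen below, define $\omega_l\ge0$ by

$$
\omega_l^2=\omega^2\max\Big\{\frac{\psi_p}{C\rho_{q(p)}}:\ l(p)=l\Big\},
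$$

where an empty maximum is zero. Then $\omega_l\le\omega$. Since $\Delta_{q_l}\ge\Delta_{q(p)}$ when $l(p)=l$, we also have

$$
\frac{\omega_l^2}{\Delta_{q_l}}\le\sum_{p:\ l(p)=l}\frac{\psi_p}{M_p(C)}. \tag{25}
$$

Set $d_k=\omega_lb_k/\Delta_{q_l}$ for $k\in I_{q_l}$, and $d_k=0$ at all other times. Let $e_1,\dots,e_m$ be the standard basis, and put

$$
\vartheta_k=\sum_{j<k}d_j,\qquad u_k=e_1\cos\vartheta_k+e_2\sin\vartheta_k,\qquad v_k=-e_1\sin\vartheta_k+e_2\cos\vartheta_k.
$$

During epoch $q_l$, point every regressor along $v_k$. During the other $m-2$ epochs of group $l$, point every regressor along $e_3,\dots,e_m$, using one direction per epoch.

**Step 2: Verification of Assumption 2.2.** Let $p$ be large, $k\in I_{p+2m}$ and $l=l(p)$. The epochs $q_{l-1}$ and $q_{l+1}$ lie within $2m-3$ of $q(p)$. They are therefore complete by time $k$, and each carries weighted energy at least $c\rho_{q(p)}$.

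For $j\in I_{q_{l-1}}$ and $j'\in I_{q_{l+1}}$, we have $\omega_l\le\vartheta_{j'}-\vartheta_j\le3\omega\le\pi/2$. Thus every unit vector $u\in\mathrm{span}\{e_1,e_2\}$ satisfies

$$
(u^Tv_j)^2+(u^Tv_{j'})^2\ge1-\cos(\vartheta_{j'}-\vartheta_j)\ge\omega_l^2/4.
$$

Choosing $j$ and $j'$ to minimize the two terms, we obtain

$$
u^TP_ku\ge c\rho_{q(p)}\omega_l^2\ge c\psi_p.
$$

The epochs $p+1,\dots,p+2m-1$ contain a whole group. So each of $e_3,\dots,e_m$ has received weighted energy at least $\rho_p\ge\psi_p$. The matrix $P_k$ is block diagonal with respect to the plane and these axes. Hence

$$
\lambda_{\min}(P_k)\ge c\psi_p\ge c\,\Gamma^{-2m}\frac{s_k}{g(s_k)}.
$$

**Step 3: Transverse contraction.** The space $\mathcal H=\mathbb R^n\otimes\mathrm{span}\{e_1,e_2\}$ is invariant under every $G_k$. The unit vector $\mathbf u_k=n^{-1/2}\mathbf 1_n\otimes u_k$ satisfies $G_k\mathbf u_k=0$.

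Let $k\in I_{q_l}$, and let $y\in\mathcal H$ be orthogonal to $\mathbf u_k$. Then $\bar y$ is parallel to $v_k$, so

$$
b_k\|\bar y\|^2\le2\sum_ib_k^i(v_k^Ty^i)^2+2b_k\|y^\perp\|^2.
$$

By (1), (3) and (8), both terms on the right are at most $Ky^TG_ky$. Since $\|y\|^2=n\|\bar y\|^2+\|y^\perp\|^2$, we get $\mu y^TG_ky\ge c_1b_k\|y\|^2$. Here $c_1\in(0,1/n]$ depends only on $\mathcal A$, $Q$, $\mu$ and $\nu$. Consequently,

$$
\|(I-\mu G_k)y\|^2\le(1-c_1b_k)\|y\|^2. \tag{26}
$$

By (6), $d_k\le2K_0\omega b_k$. We now fix $\omega$ so small that $d_k^2\le c_1^2b_k^2/20$ for all $k$.

**Step 4: A slowly decaying solution.** Let $z_1=\mathbf u_1$ and $z_k=\Psi(k,1)z_1$. Write $z_k=\chi_k\mathbf u_k+y_k$ with $y_k\perp\mathbf u_k$, and put

$$
V_k=\chi_k^2-\|y_k\|^2=2\chi_k^2-\|z_k\|^2.
$$

We have $z_{k+1}=\chi_k\mathbf u_k+(I-\mu G_k)y_k$, and the two summands are orthogonal. If $d_k=0$, this gives $V_{k+1}\ge V_k$.

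If $d_k>0$, the vector $\mathbf u_{k+1}$ makes the angle $d_k$ with $\mathbf u_k$. Using (26) as well, we obtain

$$
\chi_{k+1}^2\ge(1-d_k^2)\chi_k^2-2d_k|\chi_k|\|y_k\|,\qquad
\|z_{k+1}\|^2\le\chi_k^2+(1-c_1b_k)\|y_k\|^2.
$$

Moreover,

$$
4d_k|\chi_k|\|y_k\|\le\frac{8d_k^2}{c_1b_k}\chi_k^2+\frac{c_1b_k}2\|y_k\|^2.
$$

Put $\kappa_k=10d_k^2/(c_1b_k)$, so that $\kappa_k\le c_1b_k/2\le1/2$. The last three inequalities give

$$
V_{k+1}\ge(1-\kappa_k)\chi_k^2-\Big(1-\frac{c_1b_k}2\Big)\|y_k\|^2\ge(1-\kappa_k)V_k.
$$

Since $V_1=1$ and $1-\kappa\ge e^{-2\kappa}$ on $[0,1/2]$, it follows that

$$
\|z_k\|^2\ge V_k\ge\exp\Big\{-\frac{20}{c_1}\sum_{j<k:\ d_j>0}\frac{d_j^2}{b_j}\Big\}. \tag{27}
$$

Let $k\in I_{p_0+1}$. By (25),

$$
\sum_{j<k:\ d_j>0}\frac{d_j^2}{b_j}\le\sum_{l:\ q_l\le p_0+1}\frac{\omega_l^2}{\Delta_{q_l}}\le\sum_{p:\ q(p)\le p_0+m}\frac{\psi_p}{M_p(C)}.
$$

The indices $p\le p_0$ contribute at most $\Lambda_C(k)$. Every other index in the last sum satisfies $\psi_p\le C\rho_{q(p)}\le C\Gamma^m\rho_{p_0}$. By (7), these indices contribute at most $2K_0C\Gamma^m$. Substituting into (27) proves (18). ∎
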